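\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{c.hull}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rng}{range}
\DeclareMathOperator{\ri}{ri}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\VC}{\mathcal{V}}

\title{Successive Convex Relaxation Methods\\ on LCP without 0-1 Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Kojima and Tun\c{c}el proved that Successive Convex Relaxation Methods (SCRMs) convexify a Linear Complementarity Problem (LCP) of order $\ell$ in $\ell$ iterations, once $\ell$ auxiliary 0-1 variables are added. They asked when the same holds without these variables. We extend their theorem to formulations with few or no 0-1 variables, and we answer the question. With no 0-1 variable, the semidefinite method still solves every LCP in $\ell$ iterations. It reaches the convex hull either within $\ell$ iterations or never, and we characterize the two cases. Some instances need at least $\ell-1$ iterations. The linear programming method never terminates unless the initial relaxation is exact. A similar dichotomy holds for complementarity problems over general convex cones.

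\section{Introduction, SCRMs and the $\ell$-iteration bound}

Given $M\in R^{\ell\times\ell}$ and $q\in R^\ell$, the linear complementarity problem \cite{CPS} is
\[
\mbox{(LCP)}\qquad \mbox{find } x\ge0 \mbox{ with } Mx+q\ge0 \mbox{ and } x_j(Mx+q)_j=0,\quad j=1,\ldots,\ell .
\]
A point satisfying the linear inequalities is called \emph{feasible}. The SCRMs of Kojima and Tun\c{c}el \cite{KTa,KTb} extend the procedures of Lov\'asz and Schrijver \cite{LS} to quadratic constraints, so they apply to (LCP). The main theorem of \cite{KT} (Theorem 3.2 there) concerns the formulation of Pardalos and Rosen \cite{PR}, which has one 0-1 variable per complementarity condition. It says that both the Linear Programming (LP) method and the Semidefinite Programming (SDP) method reach the convex hull in $\ell$ iterations.

The other convexification results of this type that we know also make the disjunctions explicit. These include the sequential convexification of Balas \cite{Balas}, the reformulation-linearization hierarchy of Nguyen, Richard and Tawarmalani \cite{NRT}, and its extension by Del Pia, Linderoth and Zhu \cite{DLZ}. An SCRM can instead work with the complementarity products themselves. Write $s=Mx+q\alpha$ and let $e$ be the vector of ones. The \emph{smaller formulation} of \cite[Section 5]{KT} is
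\begin{equation}\label{small}
\begin{aligned}
C_0&=\{(\alpha,x)\in R^{1+\ell}:\ \alpha\ge0,\ x\ge0,\ s\ge0,\ \alpha+e^Tx+e^Ts\le1\},\\
F&=\{(\alpha,x)\in C_0:\ x_js_j\le0,\ j=1,\ldots,\ell\}.
\end{aligned}
\end{equation}
The solutions of (LCP) are the vectors $x/\alpha$ with $(\alpha,x)\in F$ and $\alpha>0$. Here \cite{KTa} gives asymptotic convergence, and \cite{KTc} gives some necessary and some sufficient conditions for finite convergence on general quadratic systems. Characterizing convergence within $\ell$ iterations on (\ref{small}) is posed as a problem in \cite[Section 5]{KT}.

We define the methods in a more general setting. Let $C_0\subset R^n$ be nonempty, compact and convex. For a compact convex set $C$, let $\Ch=\{(\lambda,\lambda v):\lambda\ge0,\ v\in C\}\cup\{0\}$. We identify $p=(\beta,f)\in R^{1+n}$ with the affine function $p(v)=\beta+f^Tv$. The dual cone $\Ch^*$ then consists of the affine functions that are nonnegative on $C$, and $e_0=(1,0)$ is the constant $1$. We are given \emph{pairs} $p_j,\bar p_j\in\Ch_0^*$, $j=1,\ldots,\ell$, and
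\[
F=\{v\in C_0:\ p_j(v)\bar p_j(v)\le0,\ j=1,\ldots,\ell\}.
\]
For compact convex sets $C\subseteq D\subseteq C_0$, let $N(C,D)$ be the set of $v$ for which some symmetric matrix
$Y=\left(\begin{smallmatrix}1&v^T\\ v&V\end{smallmatrix}\right)$ satisfies
\[
p_j^TY\bar p_j\le0\quad(j=1,\ldots,\ell),\qquad Yp\in\Ch\quad(p\in\widehat D^*).
\]
The last condition linearizes all products of an inequality valid for $C$ with one valid for $D$. Define $N_+(C,D)$ by requiring also $Y\succeq0$. Both sets are compact convex subsets of $C$, and they contain $F$ if $C$ does.

Compact convex sets $C_0,C_1,\ldots$ form an \emph{SDP sequence} if
\begin{equation}\label{seq}
N_+(C_k,C_k)\subseteq C_{k+1}\subseteq N_+(C_k,C_0)\qquad(k\ge0).
\end{equation}
They form an \emph{LP sequence} if this holds with $N$ in place of $N_+$. A sequence \emph{terminates in $k$ iterations} if $C_k=\conv(F)$, the convex hull of $F$.

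Algorithms 1.1 and 1.2 of \cite{KT} multiply by the supporting inequalities of $C_0$ whose outer normals lie in a set $D_0$. They give $C_{k+1}=N(C_k,C_0)$ and $C_{k+1}=N_+(C_k,C_0)$ when $D_0$ contains all directions. For a polytope, the normals of the defining inequalities suffice. Definition (\ref{seq}) also covers the variants that strengthen these multipliers as the iterations proceed. Smaller sets $D_0$ are treated in Section 5.

Theorem \ref{general} generalizes the main theorem of \cite{KT} to formulations in which only some of the pairs, possibly none, come from 0-1 variables. For the smaller formulation (\ref{small}) we prove the following.
\begin{itemize}
\item Every SDP sequence solves (LCP) in at most $\min\{\ell,1+\operatorname{rank}M\}$ iterations (Corollary \ref{solve}).
\item An SDP sequence terminates in $\ell$ iterations or not at all (Theorem \ref{stable}). Theorem \ref{criterion} characterizes termination for all $(M,q)$.
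\item If all principal minors of $M$ are nonzero, an SDP sequence terminates iff every feasible point in the affine hull of the solutions is a convex combination of solutions (Theorem \ref{nondeg}).
\item For each $\ell\ge2$, some terminating instance needs at least $\ell-1$ iterations (Example \ref{slow}).
\item An LP sequence terminates only if $C_0=\conv(F)$ (Proposition \ref{LP}).
\end{itemize}
Throughout, $\ri$ denotes relative interior and $\|\cdot\|$ the Euclidean norm.

\section{SCRMs applied to formulations with few or no 0-1 variables}

Fix an SDP sequence. For $w\in\Ch_0$, let $\Gamma(w)$ be the smallest face of $\Ch_0$ containing $w$. We say that $w$ \emph{violates} pair $j$ if $p_j^Tw>0$ and $\bar p_j^Tw>0$. A member of $\Ch_0^*$ that vanishes at $w$ vanishes on $\Gamma(w)$. So a point of $\Gamma(w)$ can violate only pairs that $w$ violates.

The first lemma is a form of the column argument of \cite[Lemma 1.3]{LS} and \cite[Lemma 3.1]{KT}. That such operators respect faces is well known; see \cite{CP} and the references there.

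\begin{lemma}\label{columns}
For each $w\in\Ch_{k+1}$ there is $Y\succeq0$ with $Ye_0=w$ such that
\begin{itemize}
\item[(i)] $Yp\in\Ch_k\cap\Gamma(w)$ for every $p\in\Gamma(w)^*$;
\item[(ii)] $p_j^TY\bar p_j=0$ for every $j$;
\item[(iii)] $p^TYp>0$ whenever $p^Tw\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take the matrix in the definition of $N_+(C_k,C_0)$, suitably scaled ($Y=0$ if $w=0$). Since $C_0$ is bounded, $e_0$ is interior to $\Ch_0^*$. For $p\in\Ch_0^*$ and small $\varepsilon>0$, both terms of $w=\varepsilon Yp+Y(e_0-\varepsilon p)$ lie in $\Ch_k$. Hence $Yp\in\Ch_k\cap\Gamma(w)$.

It follows that $\rng Y\subseteq\spn\Gamma(w)$, so $Y$ vanishes on $\Gamma(w)^\perp$. As $\Gamma(w)=\Ch_0\cap\spn\Gamma(w)$, the cone $\Gamma(w)^*$ is the closure of $\Ch_0^*+\Gamma(w)^\perp$. This gives (i). We have $p_j^TY\bar p_j\ge0$ because $Y\bar p_j\in\Ch_0$, which gives (ii). Part (iii) follows from $(p^TYe_0)^2\le(p^TYp)(e_0^TYe_0)$.
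\end{proof}

For a 0-1 variable, $p_j+\bar p_j=e_0$, and $w$ splits into $Yp_j+Y\bar p_j$. Other pairs give no such splitting. We follow a single column instead, and use semidefiniteness to keep a prescribed function positive.

\begin{lemma}\label{path}
Let $w\in\Ch_k$ and $g\in\Gamma(w)^*$ with $g^Tw>0$. Suppose that $w$ violates at most $k$ pairs, or that $\dim\spn\{g,p_1,\ldots,p_\ell\}\le k$. Then there is $u\in F$ with $(1,u)\in\Gamma(w)$ and $g(u)>0$.
\end{lemma}

\begin{proof}
Starting with $w^0=w$, we construct $w^t\in\Ch_{k-t}\cap\Gamma(w^{t-1})$ with $g^Tw^t>0$. We are done as soon as $w^t$ violates no pair. Otherwise, if $t<k$, take $Y$ for $w^t$ from Lemma \ref{columns}. Note that $g\in\Gamma(w^t)^*$.

If $g^TY\bar p_j=0$ for every pair $j$ violated by $w^t$, put $w^{t+1}=Yg$. This point violates no pair, and $g^Tw^{t+1}>0$ by (iii). In the other case, $g^TY\bar p_j>0$ for some violated pair $j=j_t$. Put $w^{t+1}=Y\bar p_j$. Then $g^Tw^{t+1}>0$, and $p_j^Tw^{t+1}=0$ by (ii).

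The construction can fail only if the second case occurs $k$ times and $w^k$ still violates a pair. Then $w$ violates more than $k$ pairs. Moreover, the values of $p_{j_0},\ldots,p_{j_{k-1}},g$ at $w^0,\ldots,w^k$ form a triangular matrix with positive diagonal, so these $k+1$ vectors are linearly independent. Thus neither hypothesis holds.
\end{proof}

\begin{theorem}\label{general}
Every SDP sequence has the following properties.
\begin{itemize}
\item[(i)] The relative interior of a face of $C_0$ meets $C_\ell$ iff it meets $\conv(F)$.
\item[(ii)] Let $J$ be a possibly empty set of indices with $p_j+\bar p_j=e_0$ for $j\in J$. If $F_z=\{v\in F:p_j(v)=z_j,\ j\in J\}$ is convex for every $z\in\{0,1\}^J$, then $C_\ell=\conv(F)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $0\ne w\in\Ch_k$ violate at most $k$ pairs. Let $E$ be the convex cone generated by $0$ and the points $(1,u)\in\Gamma(w)$ with $u\in F$. We claim that $E$ meets $\ri\Gamma(w)$. If not, a nontrivial supporting hyperplane of $\Gamma(w)$ contains $E$. That is, some $g\in\Gamma(w)^*$ vanishes on $E$ and is positive at $w$. This contradicts Lemma \ref{path}. The claim with $k=\ell$ proves (i).

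For (ii), apply the splitting $w=Yp_j+Y\bar p_j$ once for each $j\in J$. Every point of $\Ch_\ell$ becomes a sum of points of $\Ch_{\ell-|J|}$ that violate no pair in $J$. Let $w$ be a nonzero summand. All $u\in F$ with $(1,u)\in\Gamma(w)$ belong to the same $F_z$. By the claim and the convexity of $F_z$, some $u\in F$ has $(1,u)\in\ri\Gamma(w)$. Then $w\in\Gamma((1,u))$, so $w$ violates no pair. Hence $C_\ell\subseteq\conv(F)$.
\end{proof}

Consider the Pardalos--Rosen formulation with 0-1 variables only on $J$:
\[
(\mathrm{MIP}^J_\alpha)\qquad
\begin{array}{ll}
0\le\alpha\le1,\quad s=Mx+q\alpha,&\\
0\le x_j\le z_j,\quad 0\le s_j\le1-z_j,\quad z_j(1-z_j)\le0&(j\in J),\\
0\le x_j\le1,\quad 0\le s_j\le1,\quad x_js_j\le0&(j\notin J).
\end{array}
\]
If $J=\{1,\ldots,\ell\}$, every $F_z$ is a polytope, and we recover Theorem 3.2 of \cite{KT}. In that case only the splitting is needed, and it uses neither semidefiniteness nor multipliers other than $z_j$ and $1-z_j$. A smaller $J$ can be enough.

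\begin{corollary}
Suppose that all principal minors $\det M_{SS}$ are nonzero and that their signs depend only on $S\cap J$ (the empty minor is $1$). Then every SDP sequence for $(\mathrm{MIP}^J_\alpha)$ terminates in $\ell$ iterations.
\end{corollary}

\begin{proof}
Fix $z$ and let $S=\{j\in J:z_j=1\}$. On $F_z$ we have $x_{J\setminus S}=0$ and $s_S=0$. Eliminating $x_S$ leaves an LCP on the indices outside $J$, with constant term proportional to $\alpha$. Its matrix is a Schur complement with principal minors $\det M_{S\cup U,S\cup U}/\det M_{SS}>0$. An LCP with positive principal minors has exactly one solution for each constant term \cite{CPS}. So $x=\alpha\bar x$ for a fixed $\bar x$, and $F_z$ is a segment. Apply Theorem \ref{general}(ii).
\end{proof}

To solve (LCP), no 0-1 variable and no assumption on $M$ are needed.

\begin{corollary}\label{solve}
Let $\nu$ be the largest nullity of a principal submatrix of $M$, and let $k\ge\min\{\ell,\ell+1-\nu\}$. For every SDP sequence for (\ref{small}), (LCP) has a solution iff $\max\{\alpha:(\alpha,x)\in C_k\}>0$.
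\end{corollary}

\begin{proof}
Let $M_{SS}$ have nullity $\nu$. Order the pairs so that $p_j$ is $s_j$ for $j\in S$ and $x_j$ for $j\notin S$. With $g=\alpha$,
\[
\dim\spn\{g,p_1,\ldots,p_\ell\}=1+(\ell-|S|)+\operatorname{rank}M_{SS}=\ell+1-\nu .
\]
If the maximum is positive, Lemma \ref{path} gives a point of $F$ with $\alpha>0$. The converse holds because $F\subseteq C_k$.
\end{proof}

The proof of Lemma \ref{path} also produces a solution from at most $k$ of the matrices $Y$.

\section{SCRMs applied to the smaller formulation of LCP: the cones of the iterates}

In this section and the next, $a_1,\ldots,a_m$ span $R^n$, $h=\sum_ia_i$, and
\[
K=\{v:a_i^Tv\ge0,\ i=1,\ldots,m\},\qquad C_0=\{v\in K:h^Tv\le1\}.
\]
The pairs are $p_j=(0,b_j)$ and $\bar p_j=(0,\bar b_j)$, with $b_j,\bar b_j$ among the $a_i$. In (\ref{small}) we have $n=\ell+1$, and the $a_i$ are the linear forms $\alpha,x_j,s_j$.

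Let $G(v)$ be the smallest face of $K$ containing $v$. Let $H$ be the convex cone generated by $F$. It is a sum of faces of $K$, hence polyhedral. Put
\[
T_k=\{\lambda v:\lambda\ge0,\ v\in C_k\}.
\]
These convex cones need not be closed. We have $T_0=K$ and $H\subseteq T_{k+1}\subseteq T_k$. By homogeneity $\conv(F)=H\cap C_0$, so
\begin{equation}\label{term}
C_k=\conv(F)\quad\mbox{iff}\quad T_k=H .
\end{equation}
The LP method never changes the cone.

\begin{proposition}\label{LP}
Every LP sequence satisfies $2^{-k}C_0\subseteq C_k$. It terminates only if $C_0=\conv(F)$.
\end{proposition}

\begin{proof}
Let $v\in C_k$ and $w=(1,v)$. Since $0\in F$, both $e_0$ and $w$ lie in $\Ch_k$. The matrix $Y=\frac12(e_0w^T+we_0^T)$ maps $\Ch_k^*$ into $\Ch_k$, and its block $V$ is zero. So $v/2\in N(C_k,C_k)$. Thus $T_k=K$ for all $k$, and (\ref{term}) applies.
\end{proof}

In particular, if (LCP) is feasible but has no solution, the maximum of $\alpha$ stays positive along every LP sequence. So Corollary \ref{solve} needs semidefiniteness.

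From now on we consider an SDP sequence. Let
\[
\VC=\{V\succeq0:\ b_j^TV\bar b_j=0,\ j=1,\ldots,\ell\}.
\]
For a convex cone $T\subseteq K$, a \emph{$T$-certificate} for $v\in K$ is a matrix $V\in\VC$ with
\[
v\in\rng V,\qquad Va_i\in T\cap G(v)\quad(i=1,\ldots,m).
\]
We will show that certificates determine $T_{k+1}$ from $T_k$. The difficulty is that $N_+(C_k,C_k)$ has infinitely many product constraints, and they depend on the curvature of $C_k$ at the origin. To control it, define for a subspace $L$ and $\kappa>0$
\[
I(L)=\{i:a_i\notin L^\perp\},\qquad
B(L,\kappa)=\{w\in L:\ a_i^Tw\ge\kappa\|w\|^2,\ i\in I(L)\}.
\]
Then $0\in B(L,\kappa)\subseteq K$. On this set $\|w\|\le\rho/\kappa$, where $\rho=\max_i\|a_i\|$.

We use Hoffman's bound \cite{Hoffman}. For each matrix $A$ there is a constant $c$ such that, for every $b$ with $\{y:Ay\le b\}\ne\emptyset$, the distance from any point to this set is at most $c$ times the largest violation of the inequalities at that point.

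\begin{lemma}\label{thick}
Let $C\subseteq C_0$ be compact and convex, $V\in\VC$ and $L=\rng V$. Suppose that $B(L,\kappa)\subseteq C$ for some $\kappa$, and that each $Va_i$ has a positive multiple in $C$. Then $B(L,\kappa')\subseteq N_+(C,C)$ for some $\kappa'$.
\end{lemma}

\begin{proof}
If $L=\{0\}$, use $Y=e_0e_0^T$. Otherwise put $P=K\cap L$, $y_i=Va_i\in P$ and $\bar v=\sum_iy_i$. For $i\in I(L)$ we have $a_i^T\bar v\ge a_i^TVa_i>0$. Call $(\beta,f)\in R\times L$ \emph{admissible} if $\beta+f^Tu\ge0$ for all $u\in C\cap L$. This implies $\beta\ge0$. The positive constants $c_1,c_2,\ldots$ below do not depend on the admissible functions.

\medskip\noindent
{\it Step 1. Every admissible $(\beta,f)$ satisfies}
\begin{equation}\label{one}
f^Ty_i\ge-c_1\beta\quad\mbox{for all } i,\qquad
f^Tu\ge-c_2\sqrt{\beta\|f\|}\quad\mbox{for } u\in P,\ \|u\|\le1 .
\end{equation}
For the first inequality, choose $c_1$ with $y_i/c_1\in C$ for all $i$. For the second, put
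\[
\gamma=\frac{\min_{i\in I(L)}a_i^T\bar v}{\kappa(1+\|\bar v\|)^2}.
\]
Then $\gamma(\varepsilon u+\varepsilon^2\bar v)\in B(L,\kappa)$ for $0<\varepsilon\le1$, and therefore
\[
-f^Tu\le\frac{\beta}{\gamma\varepsilon}+\varepsilon\|f\|\,\|\bar v\| .
\]
If $0<\beta\le\|f\|$, take $\varepsilon=\sqrt{\beta/\|f\|}$. If $\beta=0$, let $\varepsilon\to0$. If $\beta>\|f\|$, use $-f^Tu\le\|f\|\le\sqrt{\beta\|f\|}$.

\medskip\noindent
{\it Step 2. Any two admissible functions satisfy}
\begin{equation}\label{two}
f^TVf'\ge-c_3\left(\beta\|f'\|+\beta'\|f\|\right).
\end{equation}
Let $U$ be a finite set of unit vectors generating $P$. Consider the system in $\varphi\in L$
\[
\varphi^Tu\ge0\quad(u\in U),\qquad \varphi^Ty_i\le f^Ty_i+c_1\beta\quad(i=1,\ldots,m).
\]
Its coefficient matrix does not depend on $(\beta,f)$. By (\ref{one}), $0$ is a solution, and $f$ violates the system by at most $c_2\sqrt{\beta\|f\|}$. Let $\bar f$ be the solution nearest to $f$, and let $g=f-\bar f$. Using Hoffman's bound, we get
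\[
\|g\|\le c_4\sqrt{\beta\|f\|},\qquad \|\bar f\|\le2\|f\|,\qquad g^Ty_i\ge-c_1\beta .
\]
Since $\bar f$ is nonnegative on $P$, it is a nonnegative combination of the projections of the $a_i$ onto $L$. By Carath\'eodory's theorem we may use linearly independent projections, and there are finitely many such sets. So the coefficients $\lambda_i\ge0$ can be chosen with $\sum_i\lambda_i\le c_5\|f\|$. We have $V\bar f=\sum_i\lambda_iy_i\in P$. Decompose $f'=\bar f'+g'$ in the same way. Then
\begin{align*}
f^TVf'&=(\bar f')^TV\bar f+(g')^TV\bar f+g^TV\bar f'+g^TVg'\\
&\ge0-c_1c_5\beta'\|f\|-c_1c_5\beta\|f'\|-c_4^2\|V\|\sqrt{\beta\|f'\|\cdot\beta'\|f\|}.
\end{align*}
The inequality between the arithmetic and geometric means gives (\ref{two}).

\medskip\noindent
{\it Step 3. Construction of $Y$.}
Let $\mu$ be the least positive eigenvalue of $V$. Put $c_6=2c_3/\mu$ and $\kappa'=\rho c_6+5\kappa$. Given $w\in B(L,\kappa')$, let
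\[
\tau=\|w\|^2/\mu,\qquad Y=\begin{pmatrix}1&w^T\\ w&\tau V\end{pmatrix}.
\]
Then $Y\succeq0$, because $\tau V\succeq ww^T$. Also $p_j^TY\bar p_j=0$ for all $j$.

Let $r\in L$ with $\|r\|\le2c_3\tau=c_6\|w\|^2$. Since $\|w\|\le\rho/\kappa'$, we have $\|r\|\le\|w\|$. For $i\in I(L)$,
\[
a_i^T(2w+r)\ge(2\kappa'-\rho c_6)\|w\|^2\ge9\kappa\|w\|^2\ge\kappa\|2w+r\|^2 .
\]
So $2w+r\in C$ for all such $r$. Hence every admissible $(\beta,f)$ satisfies
\[
\beta+2f^Tw-2c_3\tau\|f\|\ge0 .
\]
Now take $p=(\beta,f)$ and $p'=(\beta',f')$ in $\Ch^*$. Projecting $f$ and $f'$ onto $L$ makes them admissible and does not change $p^TYp'$. By (\ref{two}),
\begin{align*}
p^TYp'&=\beta\beta'+\beta (f')^Tw+\beta'f^Tw+\tau f^TVf'\\
&\ge\tfrac{\beta}{2}\left(\beta'+2(f')^Tw-2c_3\tau\|f'\|\right)
+\tfrac{\beta'}{2}\left(\beta+2f^Tw-2c_3\tau\|f\|\right)\ge0 .
\end{align*}
Thus $Yp\in\Ch^{**}=\Ch$, and $w\in N_+(C,C)$.
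\end{proof}

\begin{theorem}\label{recursion}
Every SDP sequence satisfies
\[
T_{k+1}=\{v\in T_k:\ v \mbox{ has a $T_k$-certificate}\}\qquad(k\ge0).
\]
In particular, all SDP sequences have the same cones $T_k$, and they terminate at the same iteration or not at all.
\end{theorem}

\begin{proof}
Let $v\in T_{k+1}$, scaled to lie in $C_{k+1}$. Take $Y$ for $(1,v)$ from Lemma \ref{columns}, with lower right block $V$. Then $V\in\VC$, and $V\succeq vv^T$ gives $v\in\rng V$. Also $Y(0,a_i)=(a_i^Tv,Va_i)$ lies in $\Ch_k\cap\Gamma((1,v))$, so $Va_i\in T_k\cap G(v)$. This proves one inclusion.

Put $L_k(v)=\spn(T_k\cap G(v))$. We prove the other inclusion by induction, along with the statement
\[
(*)_k\qquad\mbox{for each } v\in T_k \mbox{ there is } \kappa \mbox{ with } B(L_k(v),\kappa)\subseteq C_k .
\]
Statement $(*)_0$ holds with $\kappa$ large. If $v\in L\subseteq\spn G(v)$, then $I(L)=\{i:a_i^Tv>0\}$. So, among these subspaces, $B(L,\kappa)$ increases with $L$, and it contains a positive multiple of $v$.

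Assume $(*)_k$, and let $v\in T_k$ have a $T_k$-certificate $V$. The vectors $Va_i$ span $\rng V$, so $v\in\rng V\subseteq L_k(v)$. Hence $B(\rng V,\kappa)\subseteq C_k$. Lemma \ref{thick} and (\ref{seq}) give
\begin{equation}\label{ball}
B(\rng V,\kappa')\subseteq C_{k+1},
\end{equation}
and so $v\in T_{k+1}$.

Finally, let $v\in T_{k+1}$. Choose finitely many points of $T_{k+1}\cap G(v)$ that span $L_{k+1}(v)$, and add their $T_k$-certificates. The range of a sum of positive semidefinite matrices is the sum of their ranges. So we get a $T_k$-certificate for $v$ whose range contains $L_{k+1}(v)$. Now (\ref{ball}) gives $(*)_{k+1}$.
\end{proof}

\section{SCRMs applied to the smaller formulation of LCP: finite termination}

Put $k^*=\max\{1,n-1\}$. For the formulation (\ref{small}), $k^*=\ell$.

\begin{theorem}\label{stable}
Every SDP sequence satisfies $T_k=T_{k^*}$ for all $k\ge k^*$. Hence it terminates in $k^*$ iterations or does not terminate.
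\end{theorem}

\begin{proof}
We show by induction on the dimension $r$ of a face $G$ of $K$ that $T_k\cap G$ is constant for $k\ge\max\{1,r-1\}$.

For $r\le2$ it suffices to show $T_1\cap G\subseteq H$. Let $0\ne v\in T_1\cap G$ have a $K$-certificate $V$. If $r=1$, then $V$ is a positive multiple of $vv^T$, and $V\in\VC$ gives $v\in H$. If $r=2$, let $u,u'$ generate $G$ and write
\[
V=\lambda uu^T+\lambda'u'(u')^T+\theta\left(u(u')^T+u'u^T\right),\qquad\lambda,\lambda'\ge0,\quad\theta^2\le\lambda\lambda' .
\]
Some $a_i$ is positive at $u$ and zero at $u'$, and some $a_{i'}$ is positive at $u'$ and zero at $u$. As $a_i^TVa_{i'}\ge0$, we get $\theta\ge0$. So $b_j^TV\bar b_j=0$ is a sum of nonnegative terms. Therefore $u\in H$ if $\lambda>0$, and $u'\in H$ if $\lambda'>0$. If both are positive, then $v\in G\subseteq H$. If, say, $\lambda'=0$, then $V=\lambda uu^T$ with $\lambda>0$, and $v$ is a positive multiple of $u\in H$.

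Let $r\ge3$. By Theorem \ref{recursion}, $T_{k+1}\cap G$ is obtained from $T_k\cap G$ by a rule independent of $k$. So it suffices to show $T_{r-1}\cap G\subseteq T_r$. On each proper face of $G$, the cones are constant from $k=r-2$ on. It remains to treat $v\in T_{r-1}\cap\ri G$.

Take a $T_{r-2}$-certificate $V$ for $v$, and let $y=Va_i\in T_{r-2}\cap G$. If $y$ lies in a proper face of $G$, then $y\in T_{r-1}$ by induction. Otherwise $G(y)=G(v)$ and $y\in\rng V$. Then $V$ is also a $T_{r-2}$-certificate for $y$, and again $y\in T_{r-1}$. Thus $V$ is a $T_{r-1}$-certificate for $v$, and $v\in T_r$. The last assertion follows from (\ref{term}).
\end{proof}

Failure to terminate is witnessed by a single matrix, with no reference to the iterates. Call $(v,V)$ an \emph{obstruction} if $v\in K\setminus H$, $V\in\VC$, $v\in\rng V$, and
\[
Va_i\in(H\cap G(v))\cup\ri G(v)\qquad(i=1,\ldots,m).
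\]

\begin{theorem}\label{criterion}
For every SDP sequence the following are equivalent.
\begin{itemize}
\item[(i)] It terminates in $k^*$ iterations.
\item[(ii)] It terminates in finitely many iterations.
\item[(iii)] There is no obstruction.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Let $(v,V)$ be an obstruction, and put $W=\rng V\cap\ri G(v)\subseteq T_0$. If $W\subseteq T_k$, then $V$ is a $T_k$-certificate for every point of $W$, so $W\subseteq T_{k+1}$. Hence $v\in T_k\setminus H$ for all $k$. Thus (ii) implies (iii).

If (i) fails, choose $v\in T_{k^*}\setminus H$ with $\dim G(v)$ minimal. By Theorems \ref{stable} and \ref{recursion}, $v$ has a $T_{k^*}$-certificate $V$. By minimality, each $Va_i$ outside $\ri G(v)$ lies in $H$. So $(v,V)$ is an obstruction.
\end{proof}

Recall that $M$ is \emph{nondegenerate} if all its principal minors are nonzero. For such $M$, and any $q$, the final cone has an explicit form. Define
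\[
H^\circ=\{v\in K:\ v\in\spn(H\cap G(v))\}.
\]

\begin{theorem}\label{nondeg}
Consider an SDP sequence for (\ref{small}).
\begin{itemize}
\item[(i)] For all $(M,q)$ and all $k$, $H^\circ\subseteq T_k$. Termination implies $H=K\cap\spn H$.
\item[(ii)] If $M$ is nondegenerate, then $T_\ell=H^\circ$. In this case the sequence terminates in $\ell$ iterations iff every feasible point of (LCP) in the affine hull of the solutions is a convex combination of solutions.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $v\in H^\circ$. Choose points $u^t\in F\cap G(v)$ that span $\spn(H\cap G(v))$. Then $\sum_tu^t(u^t)^T$ is an $H$-certificate for $v$. By Theorem \ref{recursion}, $v\in T_k$ for all $k$. So termination implies $H^\circ=H$.

We claim that $H^\circ=H$ iff $H=K\cap\spn H$. One direction follows from $H\subseteq H^\circ\subseteq K\cap\spn H$. For the other, let $v\in K\cap\spn H$, $u\in\ri H$ and $\varepsilon>0$. Then $G(v+\varepsilon u)\supseteq G(u)\supseteq H$, so $v+\varepsilon u\in H^\circ=H$. As $H$ is closed, $v\in H$.

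(ii) For a face $G$ of $K$, let $U(G)$ be the set of $j$ such that neither $b_j$ nor $\bar b_j$ vanishes identically on $G$. We prove by induction on $|U(G)|$ that
\[
T_k\cap G\subseteq\spn(H\cap G)\qquad\mbox{for } k\ge|U(G)|.
\]
If $U(G)=\emptyset$, then $G\subseteq H$. Otherwise let $0\ne v\in T_k\cap G$ have a $T_{k-1}$-certificate $V$. Let $g$ be orthogonal to $H\cap G$, and put $y=Vg\in\spn G$.

For $j\in U(G)$, the vector $Vb_j$ lies in $T_{k-1}$ and in the face $G\cap\bar b_j^\perp$. By induction, $g^TVb_j=0$, that is, $b_j^Ty=0$. Likewise $\bar b_j^Ty=0$. Lemma \ref{path}, applied with the function $(0,h)$, gives a nonzero $u\in F\cap G$. Thus for every $j$, whether or not it is in $U(G)$, one of $x_j,s_j$ vanishes at both $u$ and $y$.

These $\ell$ forms are linearly independent: their coefficient matrix in $x$ has, up to sign, a principal minor of $M$ as its determinant. Their common kernel is therefore the line through $u$. Hence $g^TVg=g^Ty=0$, so $Vg=0$ and $g^Tv=0$. This completes the induction. Taking $G=G(v)$ gives $T_\ell=H^\circ$.

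By (\ref{term}) and the claim, termination in $\ell$ iterations is equivalent to $H=K\cap\spn H$. By nondegeneracy, the solution set $X$ is finite and every nonzero point of $F$ has $\alpha>0$. So $H$ is generated by $\{1\}\times X$. If $X=\emptyset$, both conditions in (ii) hold. Otherwise each of the two cones is the closed conic hull of its section at $\alpha=1$. These sections are $\conv(X)$ and the set of feasible points in the affine hull of $X$.
\end{proof}

For instance, the sequence terminates whenever $M$ is nondegenerate and there are at most two solutions, since the solutions are then vertices of the feasible region. Three solutions can prevent termination.

\begin{example}
Let $M=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ and $q=-e$. The solutions are $(1,0)$, $(0,1)$ and $(\frac13,\frac13)$. Their affine hull is $R^2$, and the feasible region is unbounded. So no SDP sequence for (\ref{small}) terminates, whereas two iterations suffice on the Pardalos--Rosen formulation.
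\end{example}

The next example adapts the polytope $\{z\in[0,1]^r:e^Tz\ge\frac12\}$, which is used for rank lower bounds in 0-1 programming; see \cite{CD,GT}.

\begin{example}\label{slow}
Let $r=\ell-1\ge1$, $\sigma=x_1+\cdots+x_r$, and
\[
s_j=2\sigma-x_j-\alpha\quad(j\le r),\qquad s_\ell=4\sigma-x_\ell-3\alpha .
\]
Modulo $2$, $M$ is the identity, so it is nondegenerate. Put $\alpha=1$. In a solution, some number $t\ge1$ of $x_1,\ldots,x_r$ are positive, and each of these equals $1/(2t-1)$. Then $s_\ell\ge0$ forces $t=1$. So the solutions are the points where $(x_1,\ldots,x_r)$ is a unit coordinate vector and $x_\ell\in\{0,1\}$. Their affine hull is $\{\sigma=1\}$, and its feasible points form their convex hull. By Theorem \ref{nondeg}, every SDP sequence terminates.

We show that $\ell-2$ iterations do not suffice. For $j\le r$, let $u_j$ have $\alpha=x_j=1$ and all other coordinates zero. Let $o$ have $\alpha=-1$ and $x=0$. For $U\subseteq\{1,\ldots,r\}$ put $u_U=\sum_{j\in U}u_j$. We claim that if $|U|\ge k+1$, then $u_U+\lambda o\in T_k$ for all small $\lambda\ge0$, and also for small $\lambda<0$ when $|U|\ge2$.

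For $k=0$ this follows by substitution. Assume it for $k$, and let $|U|\ge k+2$. For small $|\lambda|$, the point $u_U+\lambda o$ lies in $T_k$ and in the relative interior of the face $G=\{v\in K:x_j=0,\ j\notin U\}$. Let
\[
V=\sum_{j\in U}u_ju_j^T+\mu\,oo^T\in\VC,\qquad\mu>0 .
\]
The vectors $Va_i$ are
\[
\begin{array}{ll@{\qquad}ll}
u_U-\mu o&\mbox{for }\alpha,& u_j\mbox{ or }0&\mbox{for }x_j,\\
u_{U\setminus\{j\}}+\mu o&\mbox{for }s_j,\ j\le r,& u_U+3\mu o&\mbox{for }s_\ell .
\end{array}
\]
For small $\mu$ they all lie in $T_k\cap G$. So $V$ is a $T_k$-certificate for $u_U+\lambda o$, and the claim follows.

Taking $|U|=r$ and $\lambda>0$ gives a point of $T_{\ell-2}$ with $\alpha\ne\sigma$. It is not in $H$. Hence at least $\ell-1$ iterations are needed.
\end{example}

The argument takes place in the face $x_\ell=0$. Delete $x_\ell$ and its pair, but keep the inequality $4\sigma\ge3\alpha$. By Theorem \ref{recursion}, the cones of this instance are the $T_k\cap\{x_\ell=0\}$. It has $n=r+1$ and needs exactly $n-1$ iterations. So the bound in Theorem \ref{stable} is attained for every $n\ge2$. For instances of the exact form (\ref{small}), the largest finite number of iterations is $\ell-1$ or $\ell$; we have not determined which.

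Finally, the condition $H=K\cap\spn H$ is not sufficient for degenerate $M$.

\begin{example}
Let $\ell=10$, $s_1=\alpha-x_1$, $s_2=\alpha-x_2$, $s_3=0$ and $\omega=x_3-x_1-x_2$. Consider the eight forms $\delta_1+\delta_2\pm\omega$ with $\delta_j\in\{x_j,s_j\}$. One of them is $x_3$. Let $s_4,\ldots,s_{10}$ be the other seven. Then $\omega=0$ on $F$.

For $c\in\{0,1\}^2$, let $u_c$ have $\alpha=1$, $(x_1,x_2)=c$, $\omega=0$ and $x_4=\cdots=x_{10}=0$. These four points and the unit vectors of $x_4,\ldots,x_{10}$ are complementary, and they generate $K\cap\{\omega=0\}$. Thus $H=K\cap\spn H$.

Let $o$ be the unit vector of $x_3$, let $G=K\cap\{x_4=\cdots=x_{10}=0\}$, and put $V=\sum_cu_cu_c^T+oo^T\in\VC$. If $a_i$ is one of the eight forms, then $Va_i$ has $\alpha=4$, $x_1,x_2\in\{1,3\}$ and $\omega=\pm1$. So it lies in $(\ri G)\setminus H$. All other $Va_i$ lie in $H\cap G$. Hence $V$, with any of the former vectors, is an obstruction.
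\end{example}

\section{Complementarity problems over general cones}

Let $\mathcal K\subset R^\ell$ be a closed, pointed, full-dimensional convex cone, and let $\mathcal A$ be a linear map on $R^\ell$. Section 6 of \cite{KT} treats the problem of finding $x\in\mathcal K$ with $\mathcal A(x)+q\in\mathcal K^*$ and $\langle x,\mathcal A(x)+q\rangle=0$. Its formulation $(\mathrm{CP}_\alpha)$ truncates the cone
\[
K=\{(\alpha,x):\ \alpha\ge0,\ x\in\mathcal K,\ \mathcal A(x)+q\alpha\in\mathcal K^*\}
\]
by one linear inequality, and imposes $\langle x,\mathcal A(x)+q\alpha\rangle=0$. No iteration bound is given there.

More generally, let $K\ne\{0\}$ be any closed pointed convex cone in $R^n$, and let $h$ be positive on $K\setminus\{0\}$. For a set $\mathcal Q$ of symmetric matrices, put
\[
C_0=\{v\in K:h^Tv\le1\},\qquad F=\{v\in C_0:v^TQv\le0,\ Q\in\mathcal Q\}.
\]
Let $D_0$ be a finite set of directions containing the unit coordinate vectors and their negatives. Let $\pi_i=(\beta_i,f_i)\in\Ch_0^*$ be the corresponding supporting functions; note that $\beta_i\ge0$. In Algorithm 1.2 of \cite{KT}, $C_{k+1}$ consists of the $v\in C_0$ for which some $Y=\left(\begin{smallmatrix}1&v^T\\ v&V\end{smallmatrix}\right)\succeq0$ satisfies $\operatorname{tr}(QV)\le0$ for all $Q\in\mathcal Q$ and $Y\pi_i\in\Ch_k$ for all $i$.

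Define $H$, $T_k$, $G(v)$ and $L_k(v)$ as before. Then (\ref{term}) still holds. For a face $G$ of $K$, let $\eta(G)$ be the largest number of nonzero faces in a chain of faces of $G$.

\begin{theorem}
This algorithm terminates in $\eta(K)$ iterations or does not terminate. For $(\mathrm{CP}_\alpha)$ we have $\eta(K)\le\ell+1$. If $\mathcal K$ is the cone of $r\times r$ positive semidefinite matrices, then $\eta(K)\le2r+1$.
\end{theorem}

\begin{proof}
In this proof, a \emph{$k$-certificate} for $v$ is a matrix $V\succeq0$ with
\[
\operatorname{tr}(QV)\le0\ \ (Q\in\mathcal Q),\qquad v\in\rng V\subseteq L_k(v),\qquad Vf_i\in T_k\ \mbox{ whenever }\beta_i=0 .
\]
The $2n$ coordinate multipliers span $R^{1+n}$, and their sum is a positive multiple of $e_0$. So $e_0$ is interior to the cone they generate, and $e_0=\sum_i\lambda_i\pi_i$ with all $\lambda_i>0$. In particular $C_{k+1}\subseteq C_k$.

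Let $v\in C_{k+1}$, with matrix $V$. The vectors $y_i=\beta_iv+Vf_i$ lie in $T_k$, and $\sum_i\lambda_iy_i=v$. So they lie in $G(v)$. Since the $f_i$ span $R^n$, $\rng V\subseteq L_k(v)$. Also $V\succeq vv^T$. Thus every point of $T_{k+1}$ has a $k$-certificate.

We prove the converse for points of $T_k$ by induction, along with
\[
(**)_k\qquad L_k(v)\cap\ri G(v)\subseteq T_k\quad\mbox{for every } v\in T_k .
\]
This is clear for $k=0$. Assume $(**)_k$, and let $v\in T_k$ have a $k$-certificate $V$, scaled so that $V\succeq vv^T$. Let $Y_\varepsilon\succeq0$ have the blocks $1,\varepsilon v,\varepsilon^2V$. Then
\[
Y_\varepsilon\pi_i=\left(\beta_i+\varepsilon f_i^Tv,\ \varepsilon(\beta_iv+\varepsilon Vf_i)\right).
\]
We check that this lies in $\Ch_k$ for all small $\varepsilon>0$.
\begin{itemize}
\item If $\beta_i>0$, then $\beta_iv+\delta Vf_i\in T_k$ for some $\delta>0$, by $(**)_k$. So a fixed positive multiple of the segment from $\beta_iv$ to this point lies in $C_k$. As $0\in C_k$, this suffices.
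\item If $\beta_i=0<f_i^Tv$, then $\varepsilon Vf_i/f_i^Tv\in C_k$ for small $\varepsilon$.
\item If $\beta_i=0=f_i^Tv$, then $f_i$ vanishes on $G(v)$. So $Vf_i=0$ and $Y_\varepsilon\pi_i=0$.
\end{itemize}
There are finitely many $i$, so $v\in T_{k+1}$.

Now let $v\in T_{k+1}$. Add the $k$-certificates of finitely many points of $T_{k+1}\cap G(v)$ that span $L_{k+1}(v)$. The sum is a $k$-certificate for every point of $L_{k+1}(v)\cap\ri G(v)$. These points lie in $T_k$ by $(**)_k$. This proves $(**)_{k+1}$.

Next we show by induction on $t=\eta(G)$ that $T_k\cap G$ is constant for $k\ge t$. The case $t=0$ is trivial. For $t\ge1$, as in Theorem \ref{stable}, it suffices to show that each $v\in T_t\cap\ri G$ lies in $T_{t+1}$. Take a $(t-1)$-certificate $V$ for $v$, and put $W=\rng V\cap\ri G$. By $(**)_{t-1}$, $W\subseteq T_{t-1}$. Since $V$ is a $(t-1)$-certificate for each point of $W$, we get $W\subseteq T_t$. The set $W$ is nonempty and relatively open in $\rng V$, so $\rng V\subseteq L_t(v)$. If $\beta_i=0$, then $Vf_i\in T_{t-1}\cap G$ lies in $W$ or in a proper face of $G$. In both cases it lies in $T_t$. So $V$ is a $t$-certificate for $v$. With (\ref{term}), this proves the first assertion.

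For $(\mathrm{CP}_\alpha)$, $\eta(K)\le\dim K\le\ell+1$. Also, $K$ is isomorphic to a linear section of $R_+\times\mathcal K\times\mathcal K^*$. A chain of faces of $K$ generates a chain of the same length in this product. In the semidefinite case, each step of that chain increases the sum of the three ranks, which is at most $2r+1$.
\end{proof}

\end{document}
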